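# A Short Proof of Jansson's Theorem on Exact Bounds for Linear Interval Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a square linear system with independent interval coefficients, Jansson's graph search either computes the exact bounds of the solution set or shows that the interval matrix contains a singular matrix. For rational data it needs polynomial time for its initialization and for each orthant that meets the solution set. We give a short, self-contained proof of this theorem. The main difficulty is to show that a bounded connected component of the solution set is the whole set and forces regularity. We do this by exchanging the equations one at a time, so that a solution moves along straight lines. This step uses no matrix inverses, determinants, limits, or compactness.

## 1. INTRODUCTION

Suppose that each coefficient of a system of $n$ real linear equations in $n$ unknowns may be chosen freely in a prescribed compact interval. The solutions of all these systems form a set $\Sigma$, which need not be convex, connected, or bounded. Computing exact bounds for its coordinates is NP-hard, as Rohn and Kreinovich [9] showed.

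By the work of Oettli and Prager [4] and Oettli [3], the part of $\Sigma$ in one orthant is a polyhedron, whose bounds can be found by linear programming. Jansson [1] discovered that it is not necessary to examine all $2^n$ orthants. His algorithm starts at one solution and enters only those orthants that can be reached inside $\Sigma$. His main theorem [1, Theorem 4.1] says that this search decides regularity and, in the regular case, finds all of $\Sigma$. It rests on the following fact, which also underlies the algorithms of Jansson and Rohn [2] and Rohn [8]:

$(*)$ *If $\Sigma$ has a bounded connected component, then the interval matrix is regular and this component equals $\Sigma$.*

The only earlier proof of $(*)$ known to us is the continuation argument of [1]. A nonsingular matrix is deformed towards a singular one, and the first singular matrix on the way is located. The solutions are followed by continuity of the inverse, and a convergent subsequence yields a solution of the singular system. This contradiction gives regularity. Connectedness is then proved separately.

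In this paper we replace these steps by one observation. If only one equation changes, the other $n-1$ equations hold along a line, and on this line it suffices to compare the signs of two affine functions. After $n$ such exchanges we find that *every* system of the family has a solution in the bounded component. Both conclusions of $(*)$ follow at once.

Treating the equations one at a time, and locating a zero of a residual on a segment, is a device familiar from Rohn's existence theorem [7]. Reductions of regularity to one-parameter families occur in Popova [5]. We have not seen an exchange argument used for $(*)$, and Section 2 is our contribution. The polyhedral facts of Section 3 are known, and the algorithm and its theorem are Jansson's. We prove them without using any result of [1].

The notation is as follows. We write $[A]=[A^c-\Delta,A^c+\Delta]$ for the $n\times n$ interval matrix and $[b]=[b^c-\delta,b^c+\delta]$ for the right-hand side, where $\Delta\ge0$ and $\delta\ge0$. Inequalities and absolute values are meant entrywise, and $A_{i\cdot}$ is the $i$th row of $A$. A system $Ax=b$ is *admissible* if $A\in[A]$ and $b\in[b]$, and $\Sigma$ is the set of all solutions of admissible systems. We call $[A]$ *singular* if it contains a singular matrix, and *regular* otherwise. Connected components are nonempty by definition. The smallest interval vector containing a nonempty bounded set $X$ is $\diamond(X)$.

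Two textbook results are quoted, both from Schrijver [10]:

(P1) If the polyhedron $\{x\mid Mx\le q\}$ is unbounded, then $Md\le0$ for some $d\ne0$ (Section 8.2).

(P2) For rational data, Gaussian elimination, the solution of systems of linear inequalities, and linear programming can be carried out in polynomial time (Section 3.3 and Theorem 13.4).

Section 2 proves $(*)$ directly from the definition of $\Sigma$. Section 3 describes the components of $\Sigma$ by a graph. Section 4 contains the algorithm, the main theorem, and an example, and Section 5 comments on the scope of the argument.

## 2. TOPOLOGICAL PROPERTIES

All that we need about a connected component $C$ of $\Sigma$ is that a convex subset of $\Sigma$ which meets $C$ is contained in $C$.

**LEMMA 2.1.** *Let $C$ be a bounded connected component of $\Sigma$, and let two admissible systems differ in at most one equation. If one of them has a solution in $C$, then so does the other.*

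*Proof.* Let $x\in C$ solve $Ay=b$, and let $A'y=b'$ agree with this system outside the $i$th equation. Put
$$f(y):=A_{i\cdot}y-b_i,\qquad g(y):=A'_{i\cdot}y-b'_i .$$
Choose $d\neq0$ orthogonal to the $n-1$ common rows of $A$ and $A'$. Replacing $d$ by $-d$ if necessary, we may assume that
$$g(x)\,A_{i\cdot}d\le0. \tag{2.1}$$
Let $R$ be the half-line $\{x+td\mid t\ge0\}$, cut off at the first zero of $g$ if there is one. This zero is included in $R$.

Let $y=x+td\in R$. Then $f(y)=tA_{i\cdot}d$, and $g(y)$ either vanishes or has the sign of $g(x)$. By (2.1) we have $f(y)g(y)\le0$, so $(1-\lambda)f(y)+\lambda g(y)=0$ for some $\lambda\in[0,1]$. Since $y$ also satisfies the common equations, it solves the admissible system
$$\bigl((1-\lambda)A+\lambda A'\bigr)y=(1-\lambda)b+\lambda b'.$$
Thus $R\subseteq\Sigma$, and hence $R\subseteq C$. As $C$ is bounded, the half-line has been cut off. The point where it was cut lies in $C$ and solves $A'y=b'$. ■

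**THEOREM 2.2.** *If $\Sigma$ has a bounded connected component $C$, then $[A]$ is regular and $\Sigma=C$.*

*Proof.* Some admissible system has a solution in $C$. Any admissible system $Ax=b$ is obtained from it by exchanging the $n$ equations one after another, and the intermediate systems are admissible. By Lemma 2.1, $Ax=b$ has a solution in $C$.

The solutions of $Ax=b$ therefore form an affine subspace that lies in $\Sigma$ and meets $C$. This subspace is contained in the bounded set $C$, so it is a single point. Hence $A$ is nonsingular, and the only solution of $Ax=b$ belongs to $C$. ■

## 3. THE REPRESENTATION GRAPH

For $s\in\{-1,1\}^n$ put $S:=\operatorname{diag}(s)$ and $\Sigma(s):=\{x\in\Sigma\mid Sx\ge0\}$. For fixed $x$, the residual $A_{i\cdot}x-b_i$ of an admissible equation runs through the interval with center $(A^cx-b^c)_i$ and radius $(\Delta|x|+\delta)_i$. The equations are chosen independently, so $x\in\Sigma$ exactly when all these intervals contain zero. This gives the description of Oettli and Prager [4]:
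$$\Sigma(s)=\{x\mid Sx\ge0,\ \ -\Delta Sx-\delta\le A^cx-b^c\le\Delta Sx+\delta\}. \tag{3.1}$$
In particular, $\Sigma(s)$ is a closed convex polyhedron.

If this polyhedron is unbounded, a standard construction (cf. [4, 6]) produces a singular matrix.

**LEMMA 3.1.** *If $\Sigma(s)$ is unbounded, then $[A]$ contains a singular matrix. For rational data, such a matrix can be computed from $[A]$ and $s$ in polynomial time.*

*Proof.* By (3.1) and (P1), after scaling, there is a vector $d$ with
$$Sd\ge0,\qquad -\Delta Sd\le A^cd\le\Delta Sd,\qquad s^Td=1. \tag{3.2}$$
Let $Y$ be the diagonal matrix with entries $(A^cd)_i/(\Delta Sd)_i$, where $0/0:=0$. These entries lie in $[-1,1]$. Hence $A:=A^c-Y\Delta S$ belongs to $[A]$, and $Ad=0$ with $d\ne0$. For rational data, (P2) applies to (3.2). ■

Jansson's *representation graph* $G$ has the node set $V:=\{s\mid\Sigma(s)\neq\emptyset\}$. Two nodes $s,t$ are adjacent if they differ in exactly one coordinate and $\Sigma(s)\cap\Sigma(t)\ne\emptyset$.

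The sign changes in the next proof come from [1, Theorem 3.2]. Their combination with a partition into closed sets appears, for absolute value equations, in [11, Section 6].

**LEMMA 3.2.** *The connected components of $\Sigma$ are the sets*
$$\Sigma_W:=\bigcup_{s\in W}\Sigma(s),$$
*where $W$ runs through the node sets of the connected components of $G$.*

*Proof.* Each $\Sigma_W$ is closed. It is also connected, because the sets $\Sigma(s)$ are convex and those of adjacent nodes intersect.

Suppose that $x\in\Sigma(s)\cap\Sigma(t)$. Then $x_k=0$ whenever $s_k\ne t_k$. Change these signs one at a time. All the corresponding polyhedra contain $x$, so we obtain a path from $s$ to $t$ in $G$. Thus the sets $\Sigma_W$ are pairwise disjoint. They partition $\Sigma$ into finitely many closed connected sets, and are therefore its components. ■

We can now read off the topological alternative of [1, Theorems 2.2, 2.3, and 2.5].

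**COROLLARY 3.3.** *If $[A]$ is regular, then $\Sigma$ is nonempty, compact, and connected. If $[A]$ is singular, then $\Sigma$ has no bounded connected component.*

*Proof.* Let $[A]$ be regular. Then $\Sigma\neq\emptyset$, and $\Sigma$ is compact by (3.1) and Lemma 3.1. So it has a bounded component, and it is connected by Theorem 2.2. The second assertion is part of Theorem 2.2. ■

## 4. THE METHOD

Write $s^{(k)}$ for the vector obtained from $s$ by changing the sign of its $k$th coordinate. The algorithm of [1], executed in exact arithmetic, is as follows.

**Algorithm GRAPH SEARCH**

1. If $A^c$ is singular, report "singular" and stop. Otherwise solve $A^cx=b^c$, and put $s^0_k:=1$ if $x_k\ge0$ and $s^0_k:=-1$ if $x_k<0$. Set $L:=\{s^0\}$ and $U:=\emptyset$.

2. While $L\ne\emptyset$, move an element $s$ from $L$ to $U$ and do the following.

   (a) Compute $M_k:=\sup\{s_kx_k\mid x\in\Sigma(s)\}$ for $k=1,\dots,n$. If some $M_k$ is infinite, report "singular" and stop.

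   (b) Compute $m_k:=\min\{s_kx_k\mid x\in\Sigma(s)\}$ for $k=1,\dots,n$. Let $[x(s)]=[\underline x(s),\overline x(s)]$ be the interval vector whose $k$th entry has the endpoints $s_km_k$ and $s_kM_k$.

   (c) For each $k$ with $m_k=0$, insert $s^{(k)}$ into $L$ unless it already belongs to $L\cup U$.

3. Return $U$ and the interval vectors $[x(s)]$, $s\in U$.

**THEOREM 4.1** (Jansson). *Let $[A]$ be any $n\times n$ interval matrix and $[b]$ any interval $n$-vector. Let $p=|V|$ be the number of closed orthants that meet $\Sigma$.*

(i) *GRAPH SEARCH terminates after at most $p$ passes through the loop.*

(ii) *It reports "singular" if and only if $[A]$ is singular. If $[A]$ is regular, then $G$ is connected, the returned set $U$ equals $V$, and*
$$[x(s)]=\diamond(\Sigma(s))\qquad\text{for all } s\in V. \tag{4.1}$$

(iii) *If $[A]$ is regular, then for $k=1,\dots,n$,*
$$\min_{x\in\Sigma}x_k=\min_{s\in V}\underline x(s)_k,\qquad \max_{x\in\Sigma}x_k=\max_{s\in V}\overline x(s)_k. \tag{4.2}$$

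(iv) *For rational data, step 1 and each pass through the loop take time polynomial in the input length. After a report "singular", a singular matrix in $[A]$ can be found in polynomial time. In particular, the total time is polynomial whenever $p$ is polynomially bounded.*

*Proof.* We have $s^0\in V$. Let $W$ be the node set of its component in $G$, and consider a pass with $s\in W$. On $\Sigma(s)$ we have $s_kx_k=|x_k|$, so the algorithm stops in (a) exactly when $\Sigma(s)$ is unbounded. Otherwise the extrema in (a) and (b) are attained, and $[x(s)]=\diamond(\Sigma(s))$. Moreover,
$$\Sigma(s)\cap\Sigma(s^{(k)})=\{x\in\Sigma(s)\mid x_k=0\},$$
so the vectors $s^{(k)}$ with $m_k=0$ are precisely the neighbors of $s$ in $G$.

(i): By induction, only nodes of $W$ enter $L$. None enters twice, so there are at most $|W|\le p$ passes.

(ii): A report "singular" is correct, either because $A^c$ is singular or by Lemma 3.1. Suppose that no such report occurs. Then the final set $U\subseteq W$ contains $s^0$ and all neighbors of its own elements, so $U=W$. Every $\Sigma(s)$ with $s\in W$ has passed test (a) and is bounded. By Lemma 3.2, $\Sigma_W$ is a bounded connected component of $\Sigma$.

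Theorem 2.2 now shows that $[A]$ is regular and $\Sigma=\Sigma_W$. By Lemma 3.2, $G$ has no other component. Hence $U=W=V$, and (4.1) follows.

(iii): This follows from (4.1), since $\Sigma$ is the union of the compact sets $\Sigma(s)$, $s\in V$.

(iv): Step 1 is Gaussian elimination. A pass solves $2n$ linear programs with the constraints (3.1), whose size is polynomial in the input length, uniformly in $s$. Thus (P2) applies to both. If $L\cup U$ is recorded in a binary tree of depth $n$, each membership test or insertion takes $O(n)$ steps. The singular matrix is either $A^c$ or the matrix of Lemma 3.1. The bound on the total time follows from (i). ■

By Corollary 3.3, if $\Sigma$ is nonempty, the algorithm returns bounds exactly when $\Sigma$ is bounded.

As an illustration, consider
$$x_1=[-1,1],\qquad [-1,1]\,x_1+x_2=2 .$$
Here $\Sigma=\{x\mid |x_1|\le1,\ |x_2-2|\le|x_1|\}$ consists of two triangles with a common vertex. The point $(-1,3)$ solves the admissible system $x_1=-1$, $x_1+x_2=2$. The point $(1,3)$ solves $x_1=1$, $-x_1+x_2=2$. The segment between these points leaves $\Sigma$, but the two exchanges of Section 2 give the path
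$$(-1,3)\to(1,1)\to(1,3),$$
which stays in $\Sigma$.

The algorithm starts from the midpoint solution $(0,2)$, so $s^0=(1,1)$. Its first pass yields the box $[0,1]\times[1,3]$ and the neighbor $(-1,1)$. The second pass yields $[-1,0]\times[1,3]$ and no new node. Hence $[A]$ is regular and $\diamond(\Sigma)=[-1,1]\times[1,3]$.

## 5. CONCLUSIONS

Apart from standard facts on polyhedra and graph search, Jansson's theorem reduces to the comparison of two signs on a line in Lemma 2.1. The proof also gives explicit paths. If $[A]$ is regular, any two points of $\Sigma$ are joined within $\Sigma$ by at most $n$ segments: choose an admissible system for each point and exchange the equations in turn.

Section 2 uses only that the equations are chosen independently and that the coefficient vector $(A_{i\cdot},b_i)$ of each ranges over a convex set. Lemma 2.1 and Theorem 2.2 therefore hold, with the same proofs, for all square families of this kind. The exchange argument does not cover dependencies between different equations, such as symmetry of the matrix. Such dependencies do not occur in the theorem of [1].

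## REFERENCES

1. C. Jansson, Calculation of exact bounds for the solution set of linear interval systems, *Linear Algebra Appl.* 251:321–340 (1997).
2. C. Jansson and J. Rohn, An algorithm for checking regularity of interval matrices, *SIAM J. Matrix Anal. Appl.* 20:756–776 (1999).
3. W. Oettli, On the solution set of a linear system with inaccurate coefficients, *SIAM J. Numer. Anal.* 2:115–118 (1965).
4. W. Oettli and W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, *Numer. Math.* 6:405–409 (1964).
5. E. D. Popova, Necessary and sufficient conditions for regularity of interval parametric matrices, arXiv:2106.14317 (2021).
6. J. Rohn, Systems of linear interval equations, *Linear Algebra Appl.* 126:39–78 (1989).
7. J. Rohn, An existence theorem for systems of linear equations, *Linear and Multilinear Algebra* 29:141–144 (1991).
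8. J. Rohn, An algorithm for computing the hull of the solution set of interval linear equations, *Linear Algebra Appl.* 435:193–201 (2011).
9. J. Rohn and V. Kreinovich, Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard, *SIAM J. Matrix Anal. Appl.* 16:415–420 (1995).
10. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
11. A. K. S. Sengar, B. Kumar, and Deepmala, Solution-set properties of absolute value equations: Inverse nonnegativity, boundedness, and connectedness, arXiv:2611.22598 (2026).
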